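\documentclass[sigconf, nonacm]{acmart}
\usepackage{amsmath}
\newtheorem{problem}{Problem}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1.}\ }

\begin{document}
\title{A Short Proof That Finding Maximally Influential Strategies Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A user who queries a biased data source may get better answers by choosing her
queries strategically. Aryal, Termehchy, and Winslett model this interaction as
a game, and their main complexity theorem says that finding a maximally
influential user strategy is NP-hard. We give a short proof in which the optimal
strategy is itself a graph coloring. As in the original proof, a base query is
part of the input and influence is measured by the user's utility. Our proof
needs no numerical gadget, no encoding of queries as bit strings, and no
computation of beliefs. It deals directly with Bayesian equilibria, including
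mixed ones, for an explicitly listed prior, and it uses one fixed pair of
additive, supermodular utility functions. We also give short proofs of their
criteria for influence and for untrustworthy answers, in the restricted settings
that the original proofs treat.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
A shopping website may lose money by showing the products that its customers ask
for. Aryal, Termehchy, and Winslett~\cite{ATW} study how a user should query
such a data source. In their framework the user holds a private intent, the
data source infers what it can from the submitted query, and the answer is
whatever suits the data source best. The user may vary a given \emph{base
query} by introducing ties or appending tuples. A way of doing so that leads to
her best equilibrium is called \emph{maximally influential}.

Their main complexity theorem states that such a strategy is NP-hard to
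find~\cite[Theorem~5.16]{ATW}. Its proof introduces an auxiliary decision
problem about a subclass of queries, encodes these queries as bit strings, and
writes a \textsc{Subset-Sum} objective over the bits into the user's utility.
The following example suggests a more direct reason for the hardness.

\begin{example}
\label{ex:rivals}
Each customer of a website wants one product. Some pairs of products are rivals,
and the website pays a penalty whenever it shows a customer a rival of the
product she wants. The search form offers four queries. Customers who submit the
same query look alike to the website, so it will serve all of them only if no
two of them want rival products. Hence, every customer can be served exactly
when the rivalry graph is 4-colorable.
\end{example}

Example~\ref{ex:rivals} is essentially our whole proof. The idea that messages
act as colors goes back to zero-error coding~\cite{Wit}, and penalties between
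neighboring vertices appear in hardness proofs for persuasion~\cite{DX}
(Section~\ref{sec:related}). This paper contributes the following.
\begin{itemize}
\item We prove the hardness theorem by the reduction in Example~\ref{ex:rivals},
with the base query and the prior given as input and influence measured by
expected utility. The utility functions are fixed, additive, and supermodular.
Two further reductions, which the main proof does not need, cover other readings
of the problem (Section~\ref{sec:hardness}).
\item We give a short proof of the criterion for
influence~\cite[Theorem~3.1]{ATW} for two intents and two interpretations, and
show that the criterion can fail with more interpretations
(Section~\ref{sec:influence}).
\item We derive the criterion for untrustworthy answers~\cite[Theorem~4.6]{ATW}
by symmetry, for two tuples with independent uniform ranks, quadratic utilities,
and real-valued scores (Section~\ref{sec:trust}).
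\end{itemize}

\section{Framework}
\label{sec:framework}
We recall the model of~\cite{ATW}. We use none of the results of that paper.

\subsection{Queries \& Utility Functions}
\head{Queries}
Fix a finite domain $D$ of tuples, all present in the database. We identify a
query with its result, a possibly empty ranked list of distinct tuples in which
ties are allowed. We write $A\prec B\prec C$ for the list whose blocks of tied
tuples are $A$, $B$, and $C$, dropping empty blocks. The rank $\mathrm r(e,q)$
is the index of the block of $q$ that contains $e$, or $|D|+1$ if $e\notin q$.
The user's \emph{intent} $\tau$, her submitted query $q$, and the data source's
\emph{interpretation}, or answer, $\beta$ are all lists of this kind.

\head{Utility Functions}
The user receives $U^r(\tau,\beta)$ and the data source receives
$U^s(\tau,\beta)$. A utility of the form
$\sum_{e\in\tau}u(\mathrm r(e,\tau),\mathrm r(e,\beta))$ is \emph{additive}. It
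is \emph{supermodular} if $u(i,j)-u(i,j')$ is non-increasing in $i$ whenever
$j<j'$. Every non-increasing sequence of weights $w$ gives such a utility,
\begin{equation}
\label{eq:weights}
U(\tau,\beta)=\sum_{e\in\tau\text{ and }e\in\beta} w\bigl(\mathrm r(e,\tau)\bigr),
\end{equation}
because the difference above is $w(i)$ if $j'=|D|+1$ and is $0$ otherwise.

\subsection{Strategies \& Equilibria}
\head{Equilibria}
The intent is drawn from a commonly known prior $\pi$. The strategies of the
user and the data source are stochastic maps $P^r(q\mid\tau)$ and
$P^s(\beta\mid q)$. An intent $\tau$ in the support of $\pi$ \emph{submits} $q$
if $P^r(q\mid\tau)>0$. The two strategies form an \emph{equilibrium} if
\begin{itemize}
\item each intent submits only queries that maximize its expected utility
against $P^s$, and
\item each submitted query receives only answers that maximize the data source's
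expected utility under its posterior belief.
\end{itemize}
In the equilibria that we construct, the data source treats every unsubmitted
query like one fixed submitted query, so unsubmitted queries give the user no
new options. An equilibrium is \emph{influential} if two submitted queries have
different distributions of answers.

\head{Super-rank Strategies}
A \emph{super-rank query} of $q$ is obtained by merging adjacent blocks of $q$
any number of times and then appending a possibly empty list of tuples that are
not in $q$. Given a base query $q^{\mathrm{base}}$, a \emph{super-rank
equilibrium} is an equilibrium in which only super-rank queries of
$q^{\mathrm{base}}$ are submitted.

Definition~5.14 of~\cite{ATW} compares outcomes by a relation, ``at least as
influential,'' that is left undefined. The algorithms and the hardness proof
there compare them by the user's utility, and so do we.

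\begin{definition}
\label{def:max}
A user strategy is \textbf{maximally influential} if it belongs to a super-rank
equilibrium that maximizes the user's expected utility among all super-rank
equilibria.
\end{definition}

\section{Hardness of Influential Strategies}
\label{sec:hardness}
In this section, we state the main theorem and then consider other readings of
the problem. All proofs appear in Section~\ref{sec:proofs}.

\subsection{Strategies as Colorings}
\begin{problem}
\label{prob:max}
Given $D$, a list of intents with their prior probabilities, the utility
functions, and $q^{\mathrm{base}}$, output a maximally influential strategy as a
table of its nonzero probabilities.
\end{problem}

\begin{theorem}[{cf.~\cite[Theorem~5.16]{ATW}}]
\label{thm:main}
Problem~\ref{prob:max} is NP-hard. This holds even if the prior is uniform on
the listed intents, the base query has just four super-rank queries, and $U^r$
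and $U^s$ are the additive, supermodular utilities~\eqref{eq:weights} with
weights
\[
w^r=(1,0,0,\dots),\qquad w^s=(0,-1,-1,\dots).
\]
\end{theorem}

In words, the user wants her first choice and the data source dislikes showing
her the alternatives. The difficulty lies in deciding which intents should share
a query. It requires neither a large space of queries nor a complicated utility
function. This is consistent with the dynamic program of~\cite{ATW} for additive
utilities, whose analysis assumes an i.i.d.\ prior on ranks.

\subsection{Other Formulations}
\head{Unrestricted Optima}
Read literally, Definition~5.14 of~\cite{ATW} compares the optimum with all
super-rank equilibria without requiring it to be one. One might also give each
intent its own base query, or care about only one designated intent. Adding a
vertex to the graph handles all three changes.

\begin{proposition}
\label{prop:robust}
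It is NP-hard to find the user strategy of an equilibrium, super-rank or not,
that is at least as good for the user as every super-rank equilibrium. This
holds both for her expected utility and for the utility of a designated intent,
with a listed prior and fixed additive, supermodular utilities. The base queries
may be any given strict orders of $D$, shared or one per intent.
\end{proposition}

\head{Queries Taken at Face Value}
The auxiliary problem \textsc{MaxInf} of~\cite{ATW} involves no beliefs. Its
input consists of a base query, utilities computable in polynomial time, and a
threshold $T$. The data source answers $q$ with
$\beta^*(q)=\arg\max_\beta U^s(q,\beta)$. The question is whether some $q$
obtained by merging adjacent blocks of the base query satisfies
$U^r(q,\beta^*(q))\ge T$. For completeness we recover this statement too,
keeping the encoding of~\cite{ATW} and dropping its arithmetic.

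\begin{proposition}
\label{prop:face}
\textsc{MaxInf} is NP-hard, and it remains so if $q$ ranges over all super-rank
queries of the base query.
\end{proposition}

\section{Detecting Influence}
\label{sec:influence}
Theorem~3.1 of~\cite{ATW} gives a criterion for the existence of an influential
equilibrium. Its proof fixes two intents that rank the same tuples and two
interpretations $\beta\ne\beta'$. We work in the same game and allow mixed
strategies. Say that an intent $\theta$ \emph{favors} $\beta$ if
$U^t(\theta,\beta)\ge U^t(\theta,\beta')$ for both $t\in\{r,s\}$, and define
favoring $\beta'$ symmetrically.

\begin{theorem}
\label{thm:influence}
Suppose that the prior is supported on two intents, at least two queries are
available, and the data source must choose between $\beta$ and $\beta'$. An
influential equilibrium exists if and only if one intent favors $\beta$ and the
other favors $\beta'$.
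\end{theorem}

The statement in~\cite{ATW} does not mention the restriction to two
interpretations. It cannot be dropped, even for the quadratic utilities used
there.

\begin{example}
Take two tuples and the intents with rank vectors $\tau=(1,2)$ and
$\tau'=(2,1)$. A tuple with rank $i$ in the intent and rank $j$ in the answer
contributes $-(i-j)^2$ to $U^r$ and $-(i-j-1)^2$ to $U^s$. Let $\beta=\tau$ and
$\beta'=\tau'$. Under either intent, the matching answer yields
$(U^r,U^s)=(0,-2)$ and the other yields $(-2,-4)$, so the criterion holds.
However, $j=1$ is strictly best for the data source for both $i=1$ and $i=2$. If
the tied answer $(1,1)$ is available, it is the only best response to every
belief, and no equilibrium is influential.
\end{example}

\section{Detecting Untrustworthy Answers}
\label{sec:trust}
A returned tuple is \emph{untrustworthy} if the answer places it ahead of a
tuple that the intent ranks higher. We adopt the setting of the proof of
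Theorem~4.6 in~\cite{ATW}. The intent gives two tuples $e,e'$ independent
uniform ranks $r,r'\in\{1,\dots,z\}$. The data source has biases $b(e),b(e')$,
assigns real scores $y,y'$, and lists the tuple with the lower score first. The
utilities are
\begin{align*}
U^r&=-(r-y)^2-(r'-y')^2,\\
U^s&=-(r-y-b(e))^2-(r'-y'-b(e'))^2.
\end{align*}
For $\delta\in\{1,\dots,z-1\}$, the \emph{threshold strategy} uses two queries
to report whether $r'-r\ge\delta$. Put $b=b(e)-b(e')$ and
\begin{align*}
p&=\frac{1}{z^2}\binom{z-\delta+1}{2}, & m&=\frac{z+2\delta-1}{3},\\
s&=\frac{pm}{1-p}, & g&=\delta-\frac{m-s}{2}.
\end{align*}

\begin{theorem}
\label{thm:trust}
In this setting, if $\max\{g-1,s\}<b\le g$, then the threshold strategy belongs
to an equilibrium in which $e$ is listed ahead of $e'$ after both queries. In
this equilibrium, $e$ is untrustworthy for every intent with $r'<r$.
\end{theorem}

This is the interval of~\cite{ATW}. Its denominator is $d=6z^2(1-p)$, and
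expanding gives its numerators
\begin{align*}
sd&=(z-\delta)(z-\delta+1)(z+2\delta-1),\\
gd&=-\delta^3+3\delta^2z+\delta z^2+\delta+z^2-z.
\end{align*}
The original proof computes four posterior means, two of them with cubic
numerators. Ours finds one mean by symmetry and never uses these expansions.

\section{Related Work}
\label{sec:related}
\head{Conflicts of Interest in Data Systems}
The model and the three theorems revisited here are due to Aryal, Termehchy, and
Winslett~\cite{ATW}, and we know of no other proofs of them. Their reduction is
elementary, but its user utility varies with the instance and is not additive,
and its data source gives the same answer to every query. Ours keeps the
utilities fixed and works with the equilibria themselves. A later paper by these
authors and Vakilian~\cite{ATVW} obtains hardness for a related learning problem
from planar $k$-means.

\head{Strategic Communication}
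The game is one of cheap talk in the sense of Crawford and Sobel~\cite{CS}, whose
midpoint condition we use for Theorem~\ref{thm:trust}. Messages that compare
issues were studied by Chakraborty and Harbaugh~\cite{CH}. Babichenko et
al.~\cite{BTXZ} reduce from a variant of 3SAT to show that sender-optimal
equilibria are NP-hard even to approximate. Their games list all actions
explicitly, whereas our data source may return any ranked list, so our arguments
do not reprove their theorem. Dughmi and Xu~\cite{DX} prove hardness of public
persuasion by letting vertices serve as both states and receivers, with
penalties that force the persuaded receivers to form an independent set. We
borrow this device, most directly in Proposition~\ref{prop:robust}, for a user
who cannot commit to her strategy.

\head{Communication and Coloring}
Witsenhausen~\cite{Wit} identified the smallest alphabet for zero-error coding
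with side information as a chromatic number. Bedaywi et al.~\cite{BEHR} recently
used coloring to show that optimal cooperative communication is intractable.
Theorem~\ref{thm:main} applies the same correspondence, with the super-rank
queries as the alphabet.

\section{Appendix}
\label{sec:proofs}
The only outside facts we need are that \textsc{Sat} and maximum independent set
are NP-hard, and that $k$-colorability is NP-hard for each fixed
$k\ge3$~\cite{GJ}. We write $N(v)$ for the set of neighbors of a vertex $v$.

\subsection{Proofs for Section~\ref{sec:hardness}}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Given a graph $G$ with at least three vertices, let $D$ be its vertex set and
let $q^{\mathrm{base}}$ list all of $D$ in three blocks. Nothing can be
appended, so there are four super-rank queries.\footnote{The wording of
Definition~5.8 in~\cite{ATW} also permits reordering the blocks, although the
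enumeration of super-rank queries there does not. If reordering is allowed,
there are 13 super-rank queries, and the same proof works with 13 colors.}
Take the intents $\tau_v=(v\prec N(v))$, $v\in D$, with equal probabilities. Under
$\tau_v$, the user gains $1$ if $v$ is returned, and the data source loses $1$
for each returned neighbor of $v$.

Given a maximally influential strategy, color each $v$ with a query that
$\tau_v$ submits. We show that this coloring is proper if $G$ is 4-colorable.
Checking it therefore decides 4-colorability.

Suppose that $G$ has a proper 4-coloring. Let each color class submit its own
super-rank query, and let the data source answer with that class. The user
always gets $1$ and the data source always gets $0$. These are their largest
possible utilities, so this is an equilibrium.

Hence, in the equilibrium of our maximally influential strategy, the user also
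always gets $1$. The data source always gets $0$ there too, since it could
return nothing. If $\tau_u$ and $\tau_v$ submit the same query, an answer to it
thus contains $u$ and no neighbor of $v$. So $u$ and $v$ are not adjacent.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:robust}}]
Let $G$ have vertex set $V\ne\emptyset$ and independence number $\alpha$. Add a
vertex $0$ adjacent to all of $V$, which leaves $\alpha$ unchanged, and let
$D=V\cup\{0\}$. The intents are
\[
\tau_0=(0\prec V),\qquad
\tau_v=\bigl(v\prec 0\prec N(v)\setminus\{0\}\bigr)\quad(v\in V).
\]
The designated intent is $\tau_0$, and each $\tau_v$ is twice as likely as
$\tau_0$. Use the weights $w^r=(1,1,0,0,\dots)$ and $w^s=(1,-2,-2,\dots)$.

For a submitted query $q$, let $\Phi(x)$ be the posterior probability of
$\tau_x$. Returning $x$ earns the data source
\[
\gamma(x)=\Phi(x)-2\Phi(N(x)),
\]
whatever else it returns. Call $x$ a \emph{peak} of $q$ if
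$\Phi(x)>\Phi(N(x))$. No two peaks are adjacent. Suppose that an intent submits
$q$ and one of its tuples $x$ is returned. Then $\Phi(x)+\Phi(N(x))>0$ and
$\gamma(x)\ge0$, so $x$ is a peak. In every equilibrium, therefore, $\tau_0$
gets at most the number of peaks of its query, which is at most $\alpha$. Each
$\tau_v$ gets at most $1$, since $v$ and $0$ are adjacent.

One super-rank equilibrium attains all these bounds. Let $S\subseteq V$ be
independent with $|S|=\alpha$. Let $\tau_0$ and all $\tau_v$ with $v\in S$
submit the query that ties all of $D$, answered by $S$. Let every other $\tau_v$
submit a query of its own, answered by $v$ alone. There are enough queries,
since each base query has at least $2^{|V|}>|V|$ super-rank queries. After the
shared query, $\gamma$ is zero on $S$ and negative elsewhere. After the separate
query of $\tau_v$, it is positive exactly at $v$. So all answers are optimal. No
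intent gains by deviating, since no answer contains $0$ or has more than
$\alpha$ tuples.

Under either objective, an equilibrium at least as good as this one must give
$\tau_0$ utility $\alpha$. Any query that $\tau_0$ submits then has exactly
$\alpha$ peaks, and we can count them from $P^r$ and $\pi$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:face}}]
Given a formula $\varphi(x_1,\dots,x_n)$, let the base query
$e_0\prec\dots\prec e_n$ list the whole domain. Read a query $q$ as the
assignment in which $x_i$ is true if $q$ ties $e_{i-1}$ with $e_i$. Merging
produces every assignment. Let $U^s(q,\cdot)$ be the indicator of $q$ if this
assignment satisfies $\varphi$, and of the empty list otherwise. Let
$U^r(q,\cdot)$ be the indicator of $q$. The user can reach $T=1$ exactly when
$\varphi$ is satisfiable.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:influence} and~\ref{sec:trust}}
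\begin{proof}[\textbf{Proof of Theorem~\ref{thm:influence}}]
If the condition holds, let the two intents submit different queries, and answer
them with $\beta$ and $\beta'$ according to the condition. This is an
influential equilibrium.

Conversely, fix an influential equilibrium and write
$\Delta^t(\theta)=U^t(\theta,\beta)-U^t(\theta,\beta')$. Among the submitted
queries, call $q$ \emph{high} if $P^s(\beta\mid q)$ is above its minimum and
\emph{low} if it is below its maximum. Both kinds exist, and each submitted
query is of at least one kind. Every intent that submits a high query has
$\Delta^r\ge0$. Since $\beta$ is a best response to that query, the posterior
mean of $\Delta^s$ is nonnegative, so one of these intents favors $\beta$.
Symmetrically, some intent favors $\beta'$.

If these intents differ, we are done. If both equal $\tau$, then
$\Delta^s(\tau)=0$. The other intent $\tau'$ submits some query, say a high one.
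Then $\Delta^r(\tau')\ge0$, and the posterior mean forces $\Delta^s(\tau')\ge0$.
So $\tau'$ favors $\beta$ and $\tau$ favors $\beta'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:trust}}]
Let $X=r'-r$. The data source's best score for a tuple is its posterior mean
rank minus its bias. The reflection $(r,r')\mapsto(z+1-r',\,z+1-r)$ preserves
the prior and $X$, so $r+r'$ has posterior mean $z+1$ after either query. Hence
$y+y'$ does not depend on the query. Since
\[
-2U^r=\bigl(r+r'-(y+y')\bigr)^2+\bigl(X-(y'-y)\bigr)^2,
\]
the user prefers the query whose score gap $y'-y$ is nearer to $X$.

Given $X\ge\delta$, the triple $(r-1,\,X-\delta,\,z-r')$ is uniform on the
$\binom{z-\delta+1}{2}$ triples of nonnegative integers with sum $z-\delta-1$.
So this event has probability $p$. Each coordinate has mean $(z-\delta-1)/3$ by
symmetry, which gives $\mathbb E[X\mid X\ge\delta]=m$. As $\mathbb E[X]=0$, we
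get $\mathbb E[X\mid X<\delta]=-s$.

The two score gaps are therefore $b+m>b-s$, and both are positive because $b>s$.
Their midpoint $b+\delta-g$ lies in $(\delta-1,\delta]$ because $g-1<b\le g$.
Since $X$ is an integer, the threshold strategy is a best response.
\end{proof}

\end{document}
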